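# Collusion-Free up to Ties: Monotone Probabilistic Teaching of Finite Classes Is Linear in the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A teaching protocol is collusion-free in the sense of Goldman and Mathias if the learner keeps the target concept whatever further consistent examples it receives. For finite binary classes of VC dimension $d$, this is now known to cost $\Theta(d^2)$ examples in the worst case. Ferri, Hernández-Orallo and Telle suggested a probabilistic counterpart, monotonicity: consistent evidence never lowers the posterior of a concept. We show that a monotone learner can react only to which concepts the examples rule out, and that $d$ positive examples nevertheless suffice to teach any such class to a suitable monotone learner. This is optimal in the worst case. Our main theorem is that with $4d$ labelled examples the learner can also satisfy the Goldman–Mathias condition up to ties. The target is the unique most probable concept on its witness, and it remains a most probable concept on every consistent superset. The quadratic cost of collusion-freeness therefore comes from forbidding the learner to become undecided. The proof rests on a new counting theorem: for $d\ge1$, a class of $N$ concepts has at least $2N^2/4^d$ distinct version spaces defined by at most $2d$ examples. Our distributions are designed for the given class, can be constructed in polynomial time, and favour the target by a small factor, $1+1/(3N)$.

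---

## 1. Introduction

How many examples does a teacher need if it is not allowed to cheat? In machine teaching, a teacher $T$ maps each concept $c$ of a class $C$ to a *witness* $T(c)$, a set of examples consistent with $c$. A learner $L$, which is a partial mapping from witnesses to concepts, must return $L(T(c))=c$. With no further rule, the witness can be an arbitrary code word for $c$. The standard remedy, due to Goldman and Mathias [6], requires $L(w)=c$ for every superset $w$ of $T(c)$ that is consistent with $c$. We call such a pair *GM-collusion-free*. The best protocols of this kind are given by non-clashing teaching [10], whose complexity is denoted by $NCTD$.

Learning from random examples, to constant accuracy, takes a sample linear in the VC dimension $d$. It was conjectured that GM-collusion-free teaching is no more expensive. This has recently been refuted [2, 8, 14]: some finite classes need $\Omega(d^2)$ examples, matching the upper bound that follows from Hu et al. [9]. Linear bounds are known in more permissive models [12, 16], but in those a concept can be announced through examples that say nothing about it. Can teaching be linear in $d$ when such examples are useless, and when further consistent evidence can never lead the learner to another concept?

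We answer this in the affirmative, starting from a definition of Ferri, Hernández-Orallo and Telle [4]. In their framework, teacher and learner share a joint distribution $p$ on concepts and witnesses. The learner returns the unique concept of maximum posterior, and it is undefined in case of a tie. They call $p$ *monotone* if examples consistent with a concept never lower its posterior, and they present this as a more natural reading of the Goldman–Mathias principle. They prove that uniform likelihoods give monotonicity, but do not study the teaching dimension that the property defines.

The main contributions of this paper, all for finite binary classes, are the following.

- We show that a monotone posterior depends only on the *version space*, the set of concepts consistent with the witness. Uninformative or duplicated ground elements therefore never help (Section 3).
- We show that the monotone teaching dimension is at most $d$, even with positive examples only, and that this bound is attained (Theorem 8).
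- **Main result.** With at most $4d$ labelled examples, every concept can be taught to a monotone learner that is also *steadfast*: once it has guessed $c$, no evidence consistent with $c$ makes another concept more probable than $c$ (Theorem 10). The only gap between this and GM-collusion-freeness is that other concepts may draw level with $c$.
- We show that the quadratic lower bound returns if a steadfast learner may not have ties. It also returns if the target must get monotone posterior above $1/2$, or if a monotone $p$ must arise from sampling with replacement (Proposition 11).
- We give polynomial-time algorithms that compute the monotone teaching dimension exactly and construct the teacher of the main result (Theorem 12).

$$\boxed{\begin{array}{c} MTD\le MTD^+\le VCD\\[2pt] MTD\le SMTD\le \min\{NCTD,\ 4\,VCD\}\end{array}}$$

*Figure 1: Relations between the monotone ($MTD$), positive monotone ($MTD^+$), steadfast monotone ($SMTD$) and non-clashing teaching dimensions, and the VC dimension.*

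Like a preference order or a non-clashing map, our distributions are chosen for the class at hand. We do not claim that they are factual beliefs in the sense of [4]. Their margin is also small: the target beats its rivals by a factor $1+1/(3|C|)$.

## 2. Cheating and Monotonicity in MT

Let $X$ be a finite set of ground elements and $C\subseteq\{0,1\}^X$ a nonempty class. An example is a pair $(x,b)\in X\times\{0,1\}$, and it is positive if $b=1$. For a set $w$ of examples, we write $c\models w$ if $c(x)=b$ for all $(x,b)\in w$, and we put

$$V(w)=\{c\in C: c\models w\}.$$

The set $W$ of witnesses consists of all $w$ with $V(w)\neq\emptyset$. The sets $V(w)$ for $w\in W$ are the version spaces, so a version space is never empty. A teacher mapping $T:C\to W$ satisfies $c\models T(c)$, and its *order* is $\max_c|T(c)|$. We abbreviate $V_c=V(T(c))$. The VC dimension $VCD(C)$ is the largest size of a subset of $X$ on which $C$ realises all labellings.

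Following [4], a *witness joint distribution* is a distribution $p$ on $C\times W$ with $p(c,w)>0$ exactly when $c\models w$. Its learner is

$$L_p(w)=\arg!\max_{c\in C}\,p(c|w),$$

which is undefined if the maximiser is not unique. We say that $T$ *succeeds with* $p$ if $L_p(T(c))=c$ for all $c$. The distribution is *monotone* if

$$w'\subseteq w\ \text{ and }\ c\models w\quad\Longrightarrow\quad p(c|w')\le p(c|w).$$

The same condition on choice probabilities is known as regularity in the theory of stochastic choice [3].

Two distinct concepts *clash* under $T$ if $c'\in V_c$ and $c\in V_{c'}$. Kirkpatrick, Simon and Zilles [10] showed that $T$ has a GM-collusion-free learner exactly when no two concepts clash. The least order of such a $T$ is $NCTD(C)$. Mansouri et al. [11] obtained the same parameter from collusion-free learners whose preferences depend on the version space. We have $NCTD(C)=O(VCD(C)^2)$ by [9, 10]. Hanneke and Shaeiri [8, Theorem 1] proved that, for an absolute $\kappa>0$ and every sufficiently large $d$, there is a finite class $H_d$ with

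$$VCD(H_d)=d\qquad\text{and}\qquad NCTD(H_d)\ge\kappa d^2. \tag{1}$$

Benevides et al. [2] announce the same lower bound with a formal proof, and [14] proves it for recursive teaching.

The closest linear bounds come from two models. Mansouri, Simon, Singla and Zilles [12] construct teachers of order at most $VCD(C)$ whose *witnesses* are pairwise incomparable; see also [17]. Simon and Telle [16] bound by the VC dimension the teaching dimensions of optimally parameterised learners in the sampling model of [4], Witness Sampling Composition (WSC).

Both models allow the following trick. Take all $2^n$ concepts on $n$ ground elements. For each concept $c$, add a ground element $y_c$ that every concept labels $1$. The witnesses $T(c)=\{(y_c,1)\}$ are pairwise incomparable. They are also decoded by any WSC learner with uniform prior under which $c$ produces $(y_c,1)$ with probability above $1/2$. Yet none of these witnesses rules out a single concept. This is collusion in the informal sense of Moran et al. [13], since the name of the example does all the work. We will see that monotonicity excludes it.

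## 3. Monotone Models as Conditions on Version Spaces

We begin with the relaxation of the Goldman–Mathias condition and the resulting teaching dimensions.

**Definition 1.** *A witness joint distribution $p$ is* steadfast *if, whenever $L_p(w')=c$, $w'\subseteq w$ and $c\models w$, we have $p(c|w)\ge p(c'|w)$ for all $c'\ne c$.*

*Let $MTD(C)$ be the least order of a teacher mapping that succeeds with some monotone $p$. Let $SMTD(C)$ be the least order of one that succeeds with some monotone and steadfast $p$. Define $MTD^+(C)$ like $MTD(C)$, with $W$ restricted to sets of positive examples.*

A strict inequality in this definition would give GM-collusion-freeness. As it stands, $L_p(w)$ is either $c$ or undefined.

Propositions 1–5 hold both for labelled and for positive witnesses. The first explains why monotonicity is a condition against cheating.

**Proposition 1.** *If $p$ is monotone and $V(w_1)=V(w_2)$, then $p(\cdot|w_1)=p(\cdot|w_2)$.*

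*Proof.* The witness $w=w_1\cup w_2$ has the same version space $V$. For $i=1,2$ and every $c\in V$ we have $p(c|w_i)\le p(c|w)$. Both sides sum to $1$ over $V$, so all these inequalities are equalities. $\square$

Conversely, monotonicity leaves us free to choose which concepts are favoured in each version space. Let $S$ assign a subset $S(V)\subseteq V$ to every version space $V$, and put $\varepsilon=1/(3|C|)$. Define $p_S$ by normalising the weights

$$p_S(c,w)\ \propto\ \begin{cases}1+\varepsilon & \text{if } c\in S(V(w)),\\ 1&\text{if } c\in V(w)\setminus S(V(w)),\\ 0&\text{otherwise.}\end{cases}$$

**Proposition 2.** *The distribution $p_S$ is monotone for every $S$.*

*Proof.* Let $w'\subseteq w$ and $c\models w$, and put $V=V(w)\subseteq V'=V(w')$. If $V=V'$, the posteriors are equal. Otherwise

$$(1+\varepsilon)^2|V|\le(1+3\varepsilon)|V|\le|V|+1\le|V'|,$$

and hence

$$p_S(c|w')\le\frac{1+\varepsilon}{|V'|}\le\frac1{(1+\varepsilon)|V|}\le p_S(c|w).\qquad\square$$

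We can now characterise both models in terms of the teacher alone.

**Proposition 3.** *A teacher mapping succeeds with some monotone $p$ if and only if the sets $V_c$, $c\in C$, are pairwise distinct.*

*Proof.* Necessity follows from Proposition 1. For sufficiency, use $p_S$ with $S(V_c)=\{c\}$ and $S(V)=\emptyset$ on all other version spaces. $\square$

**Definition 2.** *A teacher mapping is* non-nesting *if there are no distinct $c,c'$ with $c'\in V_c\subseteq V_{c'}$.*

In other words, two concepts may clash, provided that their version spaces are incomparable.

**Proposition 4.** *A teacher mapping succeeds with some monotone and steadfast $p$ if and only if it is non-nesting.*

*Proof.* Suppose that $T$ succeeds with such a $p$, and that $c'\in V_c\subseteq V_{c'}$ with $c\neq c'$. The witness $w=T(c)\cup T(c')$ has version space $V_c$, so $p(c|w)>p(c'|w)$ by Proposition 1. But $T(c')\subseteq w$ and $c'\models w$, which contradicts steadfastness.

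Conversely, let $T$ be non-nesting and put

$$S(V)=\{c\in V: V\subseteq V_c\}. \tag{2}$$

Then $S(V_c)=\{c\}$, so $T$ succeeds with $p_S$, which is monotone by Proposition 2.

To check steadfastness, suppose $L_{p_S}(w')=c$. Then $c\in S(V(w'))$: this is clear if $V(w')=\{c\}$, and otherwise $c$ must outweigh another consistent concept. If $w'\subseteq w$ and $c\models w$, then $c\in V(w)\subseteq V(w')\subseteq V_c$. So $c\in S(V(w))$, and $c$ has maximum posterior at $w$. $\square$

Rule (2) has a simple reading: the learner favours a consistent concept as soon as the evidence implies, within $C$, the witness of that concept. Any two members of $S(V)$ clash. For a non-clashing teacher, the same rule therefore gives a GM-collusion-free learner. Table 1 summarises the three models.

| Requirement | Forbidden for $c\neq c'$ | Worst case at VC dimension $d$ |
|---|---|---|
| Monotone | $V_c=V_{c'}$ | $d$ (Theorem 8) |
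| Monotone and steadfast | $c'\in V_c\subseteq V_{c'}$ | between $d$ and $4d$ (Theorem 10) |
| Monotone and GM-collusion-free | $c'\in V_c$ and $c\in V_{c'}$ | $\Theta(d^2)$ [2, 8, 9, 10] |

*Table 1: Three models as conditions on the version spaces of the witnesses.*

These characterisations give $MTD\le MTD^+$ and $MTD\le SMTD\le NCTD$. They also show that $MTD$ and $SMTD$ are unchanged by adding ground elements that are constant on $C$ or that duplicate existing ones. In particular, the padded class of Section 2 has $MTD>n/5$. Indeed, its witnesses of size at most $n/5$ define at most $2^{n/5}\sum_{i\le n/5}\binom ni<2^n$ version spaces.

The learner given by (2) can also be assembled from classical ones. A *preference-based* learner fixes a linear order on $C$ and returns the first consistent concept, so it never abandons a consistent guess. The following observation is in the spirit of Saari's results on the flexibility of plurality voting [15].

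**Proposition 5.** *For every teacher mapping, the learner $L_{p_S}$ given by (2) is a weighted plurality vote of preference-based learners.*

*Proof.* Let $N=|C|$, and let $u$ be the uniform distribution on the $N!$ orders. Let $\alpha_c$ be uniform on the orders that list $C\setminus V_c$ before $V_c$. Let $\beta_c$ be uniform on those among them in which $c$ comes first in $V_c$. For $\delta=1/(2N\cdot N!)$,

$$\pi=u+\delta\sum_c(\beta_c-\alpha_c)$$

is a probability distribution on orders.

Consider the first element of a version space $V$. If $V\not\subseteq V_c$, it is uniform on $V\setminus V_c$ under both $\alpha_c$ and $\beta_c$. If $c\notin V\subseteq V_c$, it is uniform on $V$ under both. If $c\in S(V)$, it is uniform on $V$ under $\alpha_c$ and equals $c$ under $\beta_c$. Under $\pi$, a concept $g\in V$ thus receives the vote share $(1-\delta|S(V)|)/|V|$, plus $\delta$ if $g\in S(V)$. The maximisers are those of $p_S$. $\square$

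## 4. Counting Version Spaces

By Section 3, we need small witnesses with many different version spaces. Counting witnesses is of no use here, since many of them may define the same version space. We use linear independence instead.

For $A\subseteq X$, let $m_A:C\to\mathbb R$ be the monomial $m_A(c)=\prod_{x\in A}c(x)$. It is the indicator function of $V(A\times\{1\})$. The next lemma is known from algebraic proofs of the Sauer–Shelah lemma [7, 18].

**Lemma 6.** *If $VCD(C)\le d$, then the monomials $m_A$ with $|A|\le d$ span $\mathbb R^C$.*

*Proof.* The indicator of a single concept is a product of factors $c(x)$ and $1-c(x)$, so all the monomials together span $\mathbb R^C$. If $|A|>d$, some labelling $b$ of $A$ is realised by no concept. Then $\prod_{x\in A}(c(x)+b(x)-1)=0$ for all $c\in C$. Expanding this product expresses $m_A$ through monomials of proper subsets of $A$. Induction on $|A|$ finishes the proof. $\square$

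This gives $|C|$ distinct version spaces, which will be enough for monotone teaching. For steadfast teaching we look for incomparable ones, and $|C|$ sets could form a single chain. The following theorem supplies quadratically many. The idea is to regard a version space $U$ as the function $1_U(g)1_U(h)$ on *pairs* of concepts.

**Theorem 7.** *Let $d\ge1$, and let $C$ be a class of $N$ concepts with $VCD(C)\le d$. Then the labelled witnesses of size at most $2d$ define at least $2N^2/4^d$ distinct version spaces.*

*Proof.* Let $X=\{1,\dots,n\}$, and identify subsets of $X$ with their $0/1$ vectors, so that $A+B\in\{0,1,2\}^X$. For $s\in\{0,1,2\}^X$ put

$$\omega(s)=\sum_{i=1}^n s_i\,(3^n+3^{i-1}).$$

This weight is additive. It is injective, because $s$ is the ternary expansion of $\omega(s)\bmod 3^n$. Moreover, $|A|<|B|$ implies $\omega(A)<\omega(B)$.

Let $\mathcal D$ consist of those $A\subseteq X$ for which $m_A$ is not in the span of $\{m_{A'}:\omega(A')<\omega(A)\}$. These are the standard monomials of $C$ for this order; see [1] for the connection between standard monomials and shattering. They form a basis of $\mathbb R^C$, so $|\mathcal D|=N$. By Lemma 6, every $A\in\mathcal D$ has $|A|\le d$. For each $A\in\mathcal D$, choose $\lambda_A\in\mathbb R^C$ such that

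$$\langle\lambda_A,m_A\rangle=1,\qquad \langle\lambda_A,m_{A'}\rangle=0\ \text{ for all }A'\subseteq X\text{ with }\omega(A')<\omega(A). \tag{3}$$

Let $\mathcal E=\{A+B:A,B\in\mathcal D\}$. For $s\in\mathcal E$, define a function on $C\times C$ by

$$\varphi_s(g,h)=\prod_{i:\,s_i=1}\bigl(g(i)+h(i)\bigr)\prod_{i:\,s_i=2}g(i)h(i)=\sum_{\substack{A',B'\subseteq X\\ A'+B'=s}}m_{A'}(g)\,m_{B'}(h). \tag{4}$$

*Claim 1: the functions $\varphi_s$, $s\in\mathcal E$, are linearly independent.*

Suppose that $\sum_t a_t\varphi_t=0$ with some coefficient nonzero. Let $s$ have the largest weight among the indices with $a_s\neq0$, and write $s=A+B$ with $A,B\in\mathcal D$. Apply the functional $\Lambda(f)=\sum_{g,h}\lambda_A(g)\lambda_B(h)f(g,h)$. By (4),

$$\Lambda(\varphi_t)=\sum_{A'+B'=t}\langle\lambda_A,m_{A'}\rangle\,\langle\lambda_B,m_{B'}\rangle .$$

By (3), a nonzero term needs $\omega(A')\ge\omega(A)$ and $\omega(B')\ge\omega(B)$. If $\omega(t)<\omega(s)$, there is no such term. If $t=s$, both inequalities must be equalities, so $A'=A$ and $B'=B$, and $\Lambda(\varphi_s)=1$. Hence $0=\Lambda(\sum_ta_t\varphi_t)=a_s$, a contradiction.

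*Claim 2: every $\varphi_s$, $s\in\mathcal E$, is a linear combination of functions $1_U(g)1_U(h)$, where $U$ is the version space of a witness of size at most $2d$.*

The product $g(i)h(i)$ indicates that both concepts are consistent with $(i,1)$. The product $(1-g(i))(1-h(i))$ indicates that both are consistent with $(i,0)$. Substitute

$$g(i)+h(i)=1+g(i)h(i)-(1-g(i))(1-h(i))$$

in the first expression in (4), and expand. Each term is $\pm1_{V(w)}(g)1_{V(w)}(h)$, where $w$ contains at most one example for each $i$ with $s_i\ne0$. There are at most $2d$ such $i$. Terms with $V(w)=\emptyset$ vanish.

*Claim 3: $|\mathcal E|\ge N^2/2^{2d-1}$.*

Fix $s\in\mathcal E$ and let $Q=\{i:s_i=1\}$, so $|Q|\le 2d$. A pair $(A,B)\in\mathcal D^2$ with $A+B=s$ is determined by $A\cap Q$. If $|Q|<2d$, there are at most $2^{2d-1}$ choices. If $|Q|=2d$, then $|A\cap Q|=d$, and there are at most $\binom{2d}{d}\le2^{2d-1}$ choices. Since there are $N^2$ pairs in all, the claim follows.

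By Claims 1 and 2, the witnesses of size at most $2d$ define at least $|\mathcal E|$ distinct version spaces. Claim 3 gives the stated bound. $\square$

The form of this bound cannot be improved. A class of $M\ge2$ thresholds has $M(M+1)/2$ version spaces in total, namely its intervals. The product of $d$ such classes has VC dimension $d$ and $N=M^d$ concepts. For large $M$ it has only about $N^2/2^d$ version spaces.

## 5. Teaching Dimension of the Monotone Models

We first settle the worst case of monotone teaching.

**Theorem 8.** *Every finite binary class satisfies $MTD(C)\le MTD^+(C)\le VCD(C)$. For every $d\ge1$ there is a class for which all three equal $d$.*

*Proof.* By Lemma 6, there are $|C|$ monomials of degree at most $VCD(C)$ that form a basis of $\mathbb R^C$. The square matrix $(m_A(c))$ is nonsingular, so some term in the permutation expansion of its determinant is nonzero. This gives a bijection $c\mapsto A_c$ onto the basis with $m_{A_c}(c)=1$. Put $T(c)=A_c\times\{1\}$. Then $c\models T(c)$, and the sets $V_c$ are distinct because their indicators are linearly independent. Now apply Proposition 3.

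For equality, take the concepts with at most $d$ ones on $n$ ground elements. This class has VC dimension $d$ and at least $\binom nd$ members. Only $O(n^{d-1})$ witnesses have size below $d$, so for large $n$ no teacher mapping of order below $d$ is injective. $\square$

For steadfast teaching we remove concepts in rounds, as in recursive teaching [19]. That model removes concepts that a small witness isolates, and in the classes $H_d$ there are none [8]. We allow ourselves to remove a whole group instead. Its witnesses must exclude everything outside the group and have incomparable version spaces inside it.

**Lemma 9.** *Let $B$ be a nonempty class with $VCD(B)\le d$, and write $V_B$ for version spaces in $B$. There are a nonempty $B_0\subseteq B$ and labelled witnesses $T(c)$, $c\in B_0$, of size at most $4d$, such that*

1. *$c\in V_B(T(c))\subseteq B_0$ for all $c\in B_0$;*
2. *$V_B(T(c))\not\subseteq V_B(T(c'))$ for all distinct $c,c'\in B_0$.*

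*Proof.* If a witness of size at most $4d$ has version space $\{c\}$, we can take $B_0=\{c\}$. This covers $|B|=1$, so assume $N=|B|\ge2$, and thus $d\ge1$. Put $\Delta=4^d$.

We use the usual halving argument. In a version space with at least two members, choose a ground element on which they disagree and add its less frequent label. The new version space is nonempty and at most half as large. Hence:

$(*)$ A version space with fewer than $\Delta$ members is reduced to a single concept by at most $2d-1$ further examples.

If $N<\Delta$, apply $(*)$ to the empty witness. So assume $N\ge\Delta$.

By Theorem 7, we can take $\lceil 2N^2/\Delta\rceil$ distinct version spaces, each with a witness of size at most $2d$. Group these sets $U$ by the value of $\lceil|U|/\Delta\rceil$. There are at most $\lceil N/\Delta\rceil\le2N/\Delta$ groups, so some group $\mathcal A$ has at least $N$ members. The sizes of any two members of $\mathcal A$ differ by less than $\Delta$. We have two cases.

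(1): Two members of $\mathcal A$ are nested, say $U=V_B(w)\subsetneq U'=V_B(w')$ with $|w|,|w'|\le2d$. Take $h\in U'\setminus U$ and an example $(x,b)\in w$ with $h(x)\neq b$. The version space of $w'\cup\{(x,1-b)\}$ contains $h$ and lies in $U'\setminus U$, so it has fewer than $\Delta$ members. By $(*)$, some concept is isolated by at most $(2d+1)+(2d-1)=4d$ examples, and we are done. (Moran et al. [13] similarly obtain a small version space from two nearly equal ground elements.)

(2): The members of $\mathcal A$ are pairwise incomparable. Take a maximum matching $M$ in the bipartite graph that joins each $U\in\mathcal A$ to the concepts in $U$.

If $M$ covers $\mathcal A$, it also covers $B$, because $|\mathcal A|\ge N$. We then put $B_0=B$.

Otherwise, fix an uncovered $U_0\in\mathcal A$. Let $\mathcal F\subseteq\mathcal A$ consist of $U_0$ and the sets reachable from it by $M$-alternating paths, and put $B_0=\bigcup_{U\in\mathcal F}U\neq\emptyset$. Each $c\in B_0$ is reachable from $U_0$ by an alternating path. As $M$ is maximum, $c$ is covered by $M$, and its partner lies in $\mathcal F$.

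Either way, each $c\in B_0$ has its own partner $U\in\mathcal A$ with $c\in U\subseteq B_0$. Let $T(c)$ be the chosen witness of $U$. Both properties follow. $\square$

We can now prove the main result.

**Theorem 10.** *Every finite binary class satisfies $SMTD(C)\le4\,VCD(C)$. That is, there are a monotone witness joint distribution $p$ and a teacher mapping $T$, using at most $4\,VCD(C)$ labelled examples per concept, such that for every $c\in C$:*

1. *$c$ is the unique concept of maximum posterior given $T(c)$;*
2. *if $c$ is the unique maximiser given some witness, then it is a maximiser given every superset of that witness consistent with $c$.*

*Proof.* Let $d=VCD(C)$ and $C_1=C$. While $C_i$ is nonempty, apply Lemma 9 to it, which is possible since $VCD(C_i)\le d$. Call the resulting group $B_i$, give its members the witnesses from the lemma, and put $C_{i+1}=C_i\setminus B_i$. This defines a teacher mapping of order at most $4d$. With $V_c$ taken in the whole class $C$, the lemma gives

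$$V_c\cap C_i\subseteq B_i\qquad\text{for all }c\in B_i. \tag{5}$$

By Proposition 4, it suffices to show that $T$ is non-nesting. Suppose that $c'\in V_c\subseteq V_{c'}$ with $c\neq c'$, where $c\in B_i$ and $c'\in B_j$.

- If $j>i$, then $c'\in V_c\cap(C_i\setminus B_i)$, contrary to (5).
- If $j<i$, then $c\in V_{c'}\cap(C_j\setminus B_j)$, again contrary to (5).
- If $j=i$, then $V_c\cap C_i\subseteq V_{c'}\cap C_i$, contrary to the second property in Lemma 9. $\square$

By Theorem 8, the worst case of $SMTD$ at VC dimension $d$ is at least $d$, so Theorem 10 is optimal up to the factor $4$. On the classes in (1), allowing ties lowers the teaching dimension from $\Omega(d^2)$ to at most $4d$. Three natural further demands would each undo this saving.

**Proposition 11.** *Let $T$ succeed with a monotone $p$. Then $T$ is non-clashing, and so has order at least $\kappa d^2$ on $H_d$, in each of the following cases:*

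1. *$p$ is steadfast and $L_p$ is defined on every witness;*
2. *$p(c|T(c))>1/2$ for every $c$;*
3. *witnesses are multisets, monotonicity refers to multiset inclusion, and $p$ is derived by WSC with replacement from a ground distribution $q$, so that $p(c|w)\propto q(c)\prod_{z\in w}q(z|c)$.*

*Proof.* Suppose that $c$ and $c'$ clash. Then both are consistent with $w=T(c)\cup T(c')$. In case 1, both maximise the posterior at $w$, so $L_p(w)$ is undefined, a contradiction. In case 2, both have posterior above $1/2$ at $w$, which is impossible.

In case 3, let $z$ be an example consistent with some concept. The witnesses $\{z\}\subseteq\{z,z\}$ have the same version space, and hence the same posterior, as in Proposition 1. Therefore $q(z|g)$ takes one positive value on all $g$ consistent with $z$. It follows that every posterior is the prior restricted to the version space and normalised. A clash would then give both $q(c)>q(c')$ and $q(c')>q(c)$.

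Deleting repeated examples changes no version space, so (1) applies in all three cases. $\square$

## 6. Computational Complexity

Deciding whether a class has a non-clashing teacher of order one with positive examples is NP-hard [10]. In contrast, Simon and Telle [16] compute their matching-based dimensions in polynomial time. We show that matching concepts to version spaces is also tractable. The input is the $|C|\times|X|$ matrix of the class, and the exponents do not depend on the VC dimension.

**Theorem 12.** *In time polynomial in $|C|$ and $|X|$, we can compute $MTD(C)$ and $MTD^+(C)$, and construct a non-nesting teacher mapping of order at most $4\,VCD(C)$.*

*Proof.* Call the least size of a witness for a version space its *cost*. We have $V(w\cup\{z\})=V(w)\cap V(\{z\})$. So a breadth-first search from $V(\emptyset)=C$ lists distinct version spaces in order of cost, each with a smallest witness. The first $m$ are found in time polynomial in $m$, $|C|$ and $|X|$.

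To compute $MTD(C)$, run this search for each $c$, using only examples consistent with $c$. Keep the first $|C|$ version spaces, or all of them if there are fewer. For a given $k$, join $c$ to its kept version spaces of cost at most $k$. If this graph has a matching saturating $C$, then $MTD(C)\le k$ by Proposition 3.

Conversely, suppose that $T$ has order at most $k$ and that the sets $V_c$ are distinct. If $c$ has fewer than $|C|$ neighbours, then all version spaces of cost at most $k$ containing $c$ were kept, and we match $c$ to $V_c$. Each remaining concept has $|C|$ neighbours and can be matched greedily afterwards. So $MTD(C)$ is the least $k$ for which the matching exists. Using positive examples only gives $MTD^+(C)$.

For the last statement, it suffices to carry out Lemma 9 on a subclass $B$ with $|B|\ge2$, since there are at most $|C|$ rounds. We need not know $VCD(B)$. Try $e=1,2,\dots$ in place of $d$. If $|B|<4^e$, use halving. Otherwise, search for $\lceil2|B|^2/4^e\rceil$ version spaces of cost at most $2e$, and pass to the next $e$ if there are too few. By Theorem 7, we stop at some $e\le VCD(B)\le\log_2|B|$.

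The rest of the proof of Lemma 9 does not use the VC dimension. It consists of inclusion tests, halving and one maximum matching, and it yields witnesses of size at most $4e$. $\square$

Given $T$, the learner evaluates rule (2) in polynomial time as well.

## 7. Discussion

The Goldman–Mathias condition makes two demands on a learner that has identified the target and then receives more consistent evidence. It must not move to another concept, and it must not become undecided. The first demand is compatible with $4d$ examples, even when the learner is monotone and so responds only to which concepts have been ruled out. The recent quadratic lower bounds are the price of adding the second. The framework of Ferri, Hernández-Orallo and Telle makes the distinction visible, because its learners are undefined on ties and its monotonicity property excludes coding through uninformative examples.

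Monotonicity does not remove every convention. Teacher and learner still agree on which concept is favoured in which version space, much as they agree on an order in preference-based teaching. Under our distributions a single further example may already produce a tie.

Three questions remain open. The first is the best constant in Theorem 10, which lies between $1$ and $4$. The second is whether $O(d)$ positive examples suffice for steadfast monotone teaching; our proof uses negative examples both in Theorem 7 and in Lemma 9. The third concerns the margin. Our target beats its rivals by a factor $1+1/(3|C|)$, while by Proposition 11 a posterior above $1/2$ can require $\Omega(d^2)$ examples. We do not know whether $O(d)$ examples can always make the target twice as probable as each rival under some monotone distribution.
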